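\documentclass[conference]{IEEEtran}
\usepackage{mathtools}
\usepackage{amsthm, amssymb}
\usepackage{bm}
\usepackage{microtype}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
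\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rc}{R_{\textnormal{comb}}}
\newcommand{\RLB}{R_{\textnormal{LB}}}
\newcommand{\RM}{R^{\star}_{\textnormal{MAN}}}
\newcommand{\Ru}{R^{\star}_{\textnormal{u}}}
\newcommand{\RMl}{R^{\textnormal{lin}}_{\textnormal{MAN}}}
\newcommand{\Rul}{R^{\textnormal{lin}}_{\textnormal{u}}}

\title{Near-Optimal Multi-Access Caching Topologies Are Nearly Combinatorial: Uncoded Placement, Small Caches and Linear Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brunero and Elia determined the optimal load of multi-access coded caching with combinatorial topology under uncoded placement, and asked whether another topology can do better. We compare all topologies in which every user reads $\lambda$ out of $\Lambda$ caches, which together store an integer number $t$ of copies of the library. Under the Maddah-Ali--Niesen placement and any linear delivery, a topology at total variation distance $\delta$ from the combinatorial one has a load per user that is larger by a factor of at least $1 + c_\lambda \delta^{2\lambda + 3}$, where $c_\lambda > 0$ depends only on $\lambda$. The same holds for every uncoded placement, even one tailored to the topology, up to a term that vanishes with the normalized cache size. Thus, for fixed $\lambda$ and $t$ and a growing number of caches, such schemes approach the combinatorial load if and only if $\delta \to 0$. The usual acyclic index coding bound cannot give this result. We also give a linear scheme for random topologies. For fixed $\lambda$ and $t$, many caches and many users per set of $\lambda$ caches, its average load is asymptotically within the harmonic number $H_{1 + t/\lambda}$ of the ensemble converse of Brunero and Elia.
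\end{abstract}

\section{Introduction}

In coded caching~\cite{MAN}, a server fills a number of caches before it learns the requests of its users, and later exploits the cached data to serve many users with each transmission. The average number of users served at once is called the coding gain. When every user has its own cache and the caches jointly hold $t$ copies of the library, the Maddah-Ali and Niesen (MAN) scheme has coding gain $t + 1$. With at least as many files as users, no uncoded placement leads to a smaller load~\cite{WTP, YMA}.

\subsection{Multi-Access Topologies}

In multi-access coded caching (MACC)~\cite{HKD}, each user reads $\lambda$ out of $\Lambda$ caches, and the load depends heavily on the \emph{topology}, i.e., on which users read which caches. Muralidhar \emph{et al.}~\cite{MKR} introduced the combinatorial topology, which has one user for each set of $\lambda$ caches, and obtained the coding gain $\binom{t + \lambda}{\lambda}$. Brunero and Elia~\cite{BE} proved that this scheme is optimal under uncoded placement. Coded placement can reduce the load further~\cite{NR}, and is not considered here.

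The combinatorial topology is demanding, since it needs $\binom{\Lambda}{\lambda}$ users in a perfectly regular pattern. In their longer work~\cite{BElong}, Brunero and Elia therefore turned to arbitrary topologies. They asked whether the combinatorial topology is the best one under the MAN placement and, more broadly, which topology gives the largest gains. They also derived a lower bound on the load averaged over all topologies, without a scheme to accompany it.

For $\lambda = 1$, the effect of the topology is known exactly from the work of Parrinello \emph{et al.}~\cite{PUE}. For $\lambda \geq 2$, topologies with fewer users have been built from cross resolvable designs~\cite{KMR} and from other combinatorial designs~\cite{CWEC}. Arbitrary topologies with the MAN placement were studied by Yang \emph{et al.}~\cite{Yang}, who compare graph coloring deliveries numerically with the acyclic index coding bound. That bound also underlies the converses in~\cite{WTP, BE, BElong, PUE}. As we explain in \Cref{rem: Acyclic}, it asymptotically fails to distinguish the combinatorial topology from a random half of it. It therefore leaves open whether sparse or random topologies can reach the full gain with a sufficiently clever delivery.

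\subsection{Main Contributions}

We first observe that, under the MAN placement, the combinatorial topology is the unique best topology. This follows from a small refinement of the argument in~\cite{BE}, but the resulting margin vanishes as the caches become small.

Our main result is a margin that does not vanish. For linear delivery, over any finite field and with any subpacketization, every topology pays a penalty governed by its distance from the combinatorial topology. The penalty is bounded below independently of the number of caches, the number of users and the cache size. For small caches, it persists when the uncoded placement is designed for the topology. In particular, for fixed $\lambda$ and small caches, no topology with $o(\Lambda^\lambda)$ users approaches the combinatorial load with uncoded placement and linear delivery.

We then study random topologies for fixed $\lambda$ and $t$ and large $\Lambda$. When the number of users is at least of order $\Lambda^\lambda$, linear delivery cannot attain the ensemble converse of~\cite{BElong}. It can, however, come within a factor of at most $1 + t/\lambda$ of that converse.

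\subsection{Paper Outline}

\Cref{sec: System Model} describes the model and \Cref{sec: Main Results} states the results. The converse bounds are proved in \Cref{sec: Converse} and the achievable bounds in \Cref{sec: Achievability}. \Cref{sec: Conclusions} discusses what remains open.

\subsection{Notation}

We write $[n] \coloneqq \{1, \dots, n\}$ and $(x)^{+} \coloneqq \max\{x, 0\}$. Calligraphic letters denote sets and vector spaces, and bold letters denote vectors. A $j$-set is a subset of $[\Lambda]$ with $j$ elements. For real $\tau \geq 0$ and $\alpha > 0$, we let
\begin{equation}
    g(\tau) \coloneqq \prod_{i = 1}^{\lambda} \frac{i}{\tau + i}, \qquad H_\alpha \coloneqq \int_0^1 \frac{1 - x^\alpha}{1 - x}\, dx.
\end{equation}
At integer arguments, $g(\tau) = 1/\binom{\tau + \lambda}{\lambda}$ and $H_\alpha = \sum_{i = 1}^{\alpha} 1/i$.

\section{System Model}\label{sec: System Model}

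A server holds $N$ files $W_1, \dots, W_N$, each made of $B$ symbols of a finite field. It reaches $K \leq N$ users over an error-free broadcast link. There are $\Lambda$ caches of $MB$ symbols each, and user $k \in [K]$ reads at no cost the caches in a $\lambda$-set $\cU_k$. We put $\gamma \coloneqq M/N$ and assume throughout that $t \coloneqq \Lambda\gamma$ is an integer with $1 \leq t \leq \Lambda - \lambda$.

The caches are filled first. Each user $k$ then requests a file $W_{d_k}$, and must recover it without error from its caches and from the broadcast. The load $R$ is the length of the broadcast for the worst demand, divided by $B$.

The topology is the vector $\bm{n} = (n_{\cU})$, where $n_{\cU}$ is the number of users $k$ with $\cU_k = \cU$. The mean of its entries is $\bar{n} \coloneqq K/\binom{\Lambda}{\lambda}$. Following~\cite{BElong}, we call the topology \emph{combinatorial} when all its entries are equal.

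\begin{definition}[Imbalance]
    The imbalance of a topology is
    \begin{equation}
        \delta \coloneqq \frac{1}{2K} \sum_{\cU} \left| n_{\cU} - \bar{n} \right| \in [0, 1).
    \end{equation}
\end{definition}

This is the total variation distance between the access set of a random user and a uniformly random $\lambda$-set. It is at least the fraction of $\lambda$-sets that have no user.

\begin{example}[$\Lambda = 4$, $\lambda = 2$]
    The cyclic topology has one user on each of the pairs $12$, $23$, $34$ and $14$. Here $\bar{n} = 2/3$ and $\delta = 1/3$. Adding users on $13$ and $24$ gives the combinatorial topology, for which $\delta = 0$.
\end{example}

\begin{definition}[Uncoded Placement and Linear Delivery]
    A placement is \emph{uncoded} if every cache stores a subset of the library symbols. A delivery is \emph{linear} if, for each demand, the broadcast is a linear function of the library.
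\end{definition}

For an uncoded placement, $W_{i, \cT}$ denotes the part of $W_i$ stored by exactly the caches in $\cT \subseteq [\Lambda]$. The MAN placement divides each file equally among the $t$-sets $\cT$.

For a given topology, $\RM$ is the infimum of the load under the MAN placement and arbitrary delivery. Similarly, $\Ru$ is the infimum over all uncoded placements, which may depend on the topology. Restricting the delivery to be linear gives $\RMl$ and $\Rul$. All four infima range over all fields and all $B$. Of the four, $\Ru$ is the smallest and $\RMl$ is the largest.

Our benchmark is
\begin{equation}\label{eqn: Benchmark}
    \Rc \coloneqq \bar{n} \frac{\binom{\Lambda}{t + \lambda}}{\binom{\Lambda}{t}} = K g(t) \frac{\binom{\Lambda - \lambda}{t}}{\binom{\Lambda}{t}}.
\end{equation}
By~\cite{BE, BElong}, $\Rc/K$ is the optimal load per user of the combinatorial topology under uncoded placement. Since $\binom{\Lambda}{\lambda} \leq \Lambda^\lambda/\lambda!$ and $g(t) \leq \lambda!/t^\lambda$, we have
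\begin{equation}\label{eqn: Benchmark Bounds}
    \Rc \leq K g(t) \leq \bar{n} \gamma^{-\lambda}.
\end{equation}

\section{Main Results}\label{sec: Main Results}

We begin with what the known techniques give. The lower bounds in the first theorem hold for arbitrary delivery.

\begin{theorem}\label{thm: Optimality}
    Every topology satisfies
    \begin{align}
        \RM & \geq \left(1 + \delta \gamma^{\lambda + 1}/\lambda\right) \Rc \label{eqn: MAN Optimality} \\
        \Ru & \geq \left(1 - \lambda(\lambda + 2)\gamma\right) \Rc \label{eqn: Uncoded Optimality} \\
        \RMl & \leq \left(1 + \tbinom{t + \lambda}{\lambda} \delta\right) \Rc. \label{eqn: Zero Padding}
    \end{align}
    In particular, $\RM \geq \Rc$, with equality if and only if the topology is combinatorial.
\end{theorem}

\begin{proof}
    The lower bounds are proved in \Cref{sec: Index Coding}, and the upper bound in \Cref{sec: Layers}.
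\end{proof}

For fixed $t$, the margin in~\eqref{eqn: MAN Optimality} tends to zero as $\Lambda$ grows. Our main theorem removes this dependence.

\begin{theorem}\label{thm: Stability}
    Let
    \begin{equation}
        c_\lambda \coloneqq \frac{1}{2\lambda\, (\lambda + 1)!} \left( 2^{11} \lambda^3 (\lambda + 1)^2 \right)^{-(\lambda + 1)}.
    \end{equation}
    Under linear delivery, every topology satisfies
    \begin{align}
        \RMl & \geq \left(1 + c_\lambda \delta^{2\lambda + 3}\right) \Rc \label{eqn: MAN Stability} \\
        \Rul & \geq \left(1 + c_\lambda \delta^{2\lambda + 3} - (\lambda + 1)^2 \gamma\right) \Rc. \label{eqn: Uncoded Stability}
    \end{align}
\end{theorem}

\begin{proof}
    See \Cref{sec: Main Proof}.
\end{proof}

Combining~\eqref{eqn: Zero Padding} with~\eqref{eqn: Uncoded Stability} identifies all asymptotically optimal topologies.

\begin{corollary}\label{cor: Characterization}
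    Fix $\lambda$ and $t$, and take any sequence of topologies with $\Lambda \to \infty$. Then $\Rul/\Rc \to 1$ if and only if $\delta \to 0$. If the users occupy only $o(\Lambda^\lambda)$ distinct $\lambda$-sets, then $\liminf \Rul/\Rc \geq 1 + c_\lambda$.
\end{corollary}

\begin{remark}
    Some correction in $\gamma$ is necessary in~\eqref{eqn: Uncoded Optimality} and~\eqref{eqn: Uncoded Stability}. For $\lambda \geq 2$, divide the caches into $\lambda$ equal groups of size at least two, and let each user read one cache per group. At $\gamma = 1/\lambda$, the $j$-th group can store the $j$-th part of every file. The load is then zero, whereas $\Rc > 0$.
\end{remark}

We next consider random topologies. A random topology with $K$ users is \emph{exchangeable} if its law is unchanged by every permutation of the $\binom{\Lambda}{\lambda}$ entries of $\bm{n}$. One example is obtained when the users choose their $\lambda$-sets independently and uniformly. Another is the ensemble $\mathcal{B}_\lambda$ of~\cite{BElong}, in which all vectors $\bm{n}$ with sum $K$ are equally likely.

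\begin{theorem}\label{thm: Random}
    Fix $\lambda$ and $t$, and take a sequence of exchangeable random topologies with $\Lambda \to \infty$. Suppose that $n_{\cU}/\bar{n}$ converges in distribution to a random variable $Y$ with mean $1$ and distribution function $F$. Then
    \begin{align}
        \liminf \frac{\E[\Rul]}{\Rc} & \geq 1 + c_\lambda \left( \tfrac{1}{2} \E|Y - 1| \right)^{2\lambda + 3} \label{eqn: Random Lower} \\
        \limsup \frac{\E[\RMl]}{\Rc} & \leq \int_0^\infty \left(1 - F(y)^{1 + t/\lambda}\right) dy. \label{eqn: Random Upper}
    \end{align}
    The integral is at most $1 + t/\lambda$.
\end{theorem}

\begin{proof}
    We have $\E[\delta] = \frac{1}{2}\E|n_{\cU}/\bar{n} - 1|$, so~\eqref{eqn: Random Lower} follows from~\eqref{eqn: Uncoded Stability}, Jensen's inequality and Fatou's lemma. The bound~\eqref{eqn: Random Upper} is proved in \Cref{sec: Random Scheme}. The last claim follows from $1 - F^\alpha \leq \alpha(1 - F)$ for $\alpha \geq 1$.
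\end{proof}

\begin{remark}
    In the ensemble $\mathcal{B}_\lambda$, writing $C \coloneqq \binom{\Lambda}{\lambda}$, we have for $0 \leq j \leq K$
    \begin{equation}
        \Pr(n_{\cU} \geq j) = \prod_{i = 1}^{C - 1} \left(1 - \frac{j}{K + i}\right).
    \end{equation}
    Hence $Y$ is a scaled geometric variable if $\bar{n}$ has a finite positive limit, and is exponential if $\bar{n} \to \infty$. The converse in~\cite[Theorem 2]{BElong} exceeds $\Rc$ by at most $KC/|\mathcal{B}_\lambda| = o(\Rc)$. By \Cref{thm: Random}, linear delivery stays a constant factor above that converse, and this factor tends to $1$ as $t/\lambda \to 0$. For exponential $Y$, the integral in~\eqref{eqn: Random Upper} equals $H_{1 + t/\lambda}$, which is $3/2$ whenever $t = \lambda$.
\end{remark}

When $\lambda$ divides $t$, the integral in~\eqref{eqn: Random Upper} is the expected maximum of $1 + t/\lambda$ independent copies of $Y$. By comparison, the direct adaptation of~\cite{MKR} in \Cref{sec: Layers} pays for the maximum of $\binom{t + \lambda}{\lambda}$ entries of $\bm{n}$.

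\section{Proof of the Converse Bounds}\label{sec: Converse}

Given any scheme, we can run $N!$ copies of it, one for each permutation of the file labels. This preserves the load, the cache size, the uncoded nature of the placement and the linearity of the delivery. We may therefore assume that $x_{\cT} \coloneqq |W_{i, \cT}|/B$ does not depend on $i$. Then
\begin{equation}\label{eqn: Constraints}
    \sum_{\cT} x_{\cT} = 1, \qquad \sum_{\cT \ni c} x_{\cT} \leq \gamma \quad \forall c \in [\Lambda].
\end{equation}
In particular, $\sum_{\cT} |\cT| x_{\cT} \leq t$, and the sets $\cT$ that meet a given $\lambda$-set have total weight at most $\lambda\gamma$. We measure the spread of $|\cT|$ by
\begin{equation}
    \zeta \coloneqq \sum_{\cT} x_{\cT} \min\left\{1, \left| \frac{|\cT|}{t} - 1 \right| \right\},
\end{equation}
which is zero for the MAN placement.

We fix a demand with distinct entries and set the unrequested files to zero. A pair $(k, \cT)$ will stand for the subfile $W_{d_k, \cT}$.

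\subsection{The Index Coding Bound and Its Limits}\label{sec: Index Coding}

A set of pairs is \emph{acyclic} if it can be listed as $(k_1, \cT_1), (k_2, \cT_2), \dots$ with $\cT_j \cap \cU_{k_i} = \emptyset$ whenever $i \leq j$.

\begin{lemma}[{\cite{BBJK}, \cite[Corollary 1]{ABKSW}}]\label{lem: Acyclic}
    For any delivery and any acyclic set $\cJ$, it holds that $R \geq \sum_{(k, \cT) \in \cJ} x_{\cT}$.
\end{lemma}

Given an ordering $\bm{c}$ of the caches, write $\cU \prec \cT$ if every cache in $\cU$ precedes every cache in $\cT$. The pairs with $\cU_k \prec \cT$ form an acyclic set, as one sees by listing them according to the position of the last cache of $\cU_k$. This is the set used in~\cite{BE}. Denote its weight by
\begin{equation}
    R(\bm{c}) \coloneqq \sum_{(k, \cT) : \cU_k \prec \cT} x_{\cT}.
\end{equation}
We average over a uniformly random ordering, as in~\cite{WTP, BE} and in the permutation proof of the set-pair inequality of Bollob\'as~\cite{Bollobas}. This gives
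\begin{equation}\label{eqn: Average Bound}
    R \geq \RLB \coloneqq \E[R(\bm{c})] = \sum_{k \in [K]} \sum_{\cT : \cT \cap \cU_k = \emptyset} x_{\cT}\, g(|\cT|).
\end{equation}

\begin{lemma}\label{lem: Baseline}
    For the MAN placement, $\RLB = \Rc$. For every uncoded placement,
    \begin{equation}
        \RLB \geq K g(t) \left(1 + \frac{\zeta^2}{9 \cdot 2^\lambda} - \lambda(\lambda + 2)\gamma\right).
    \end{equation}
\end{lemma}

\begin{proof}
    The first claim is~\eqref{eqn: Benchmark}. For the second, let $h(u) \coloneqq g(ut)/g(t)$ and $\sigma \coloneqq -h'(1) = \sum_{i \in [\lambda]} t/(t + i) \in [0, \lambda]$. Differentiating $g$ twice gives $g''(\tau) \geq 2g(\tau)/(\tau + 1)^2$. For $u \in [0, 2]$ we have $h(u) \geq 2^{-\lambda}$ and $ut + 1 \leq 3t$, so $h''(u) \geq 2/(9 \cdot 2^\lambda)$. Moreover, the difference between the convex function $h$ and its tangent at $1$ is nondecreasing for $u \geq 1$. Hence, for all $u \geq 0$,
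    \begin{equation}
        h(u) \geq \varphi(u) \coloneqq 1 - \sigma(u - 1) + \frac{\min\{1, |u - 1|\}^2}{9 \cdot 2^\lambda}.
    \end{equation}
    By~\eqref{eqn: Constraints} and Jensen's inequality, $\sum_{\cT} x_{\cT} \varphi(|\cT|/t) \geq 1 + \zeta^2/(9 \cdot 2^\lambda)$. Since $\varphi \leq \lambda + 2$, omitting the sets that meet $\cU_k$ lowers this sum by at most $\lambda(\lambda + 2)\gamma$. Summing over $k$ completes the proof.
\end{proof}

The imbalance of a topology can already be detected inside sets of $\lambda + 1$ caches. For each $(\lambda + 1)$-set $\cP$, let
\begin{equation}
    m_{\cP} \coloneqq \max_{\cU \subset \cP} n_{\cU},
\end{equation}
fix a maximizer $\cU(\cP)$, and let $c(\cP)$ be the remaining cache of $\cP$. Let $\bar{m}$ be the mean of $m_{\cP}$ over all $(\lambda + 1)$-sets.

\begin{lemma}\label{lem: Local Imbalance}
    It holds that $\bar{m} \geq (1 + \delta/\lambda)\bar{n}$.
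\end{lemma}

\begin{proof}
    Let $(\cU, \cU')$ be a uniformly random pair of $\lambda$-sets whose union has $\lambda + 1$ elements. Then
    \begin{equation}
        \bar{m} \geq \E[\max\{n_{\cU}, n_{\cU'}\}] = \bar{n} + \tfrac{1}{2} \E|n_{\cU} - n_{\cU'}|.
    \end{equation}
    Let $\cV$ be a uniform $\lambda$-set independent of $\cU$. Transform $\cU$ into $\cV$ by exchanging the elements of $\cU \setminus \cV$ for those of $\cV \setminus \cU$, one at a time and in uniformly random orders. There are at most $\lambda$ steps. Given their number, each step has by symmetry the law of $(\cU, \cU')$. Therefore
    \begin{equation}
        \lambda\, \E|n_{\cU} - n_{\cU'}| \geq \E|n_{\cU} - n_{\cV}| \geq \E|n_{\cU} - \bar{n}| = 2\delta\bar{n},
    \end{equation}
    which proves the claim.
\end{proof}

We can now prove the lower bounds of \Cref{thm: Optimality}. The bound~\eqref{eqn: Uncoded Optimality} follows from~\eqref{eqn: Benchmark Bounds}, \eqref{eqn: Average Bound} and \Cref{lem: Baseline}, being trivial if its right-hand side is negative.

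Under the MAN placement, a user whose last cache is in position $i$ contributes $p_i \coloneqq \binom{\Lambda - i}{t}/\binom{\Lambda}{t}$ to $R(\bm{c})$. Take a uniformly random ordering, let $\cP$ be the set of its first $\lambda + 1$ caches, and rearrange these so that $\cU(\cP)$ comes first. Only the contributions of the users inside $\cP$ change, so
\begin{equation}
    \RM \geq \Rc + (\bar{m} - \bar{n})(p_\lambda - p_{\lambda + 1}).
\end{equation}
We have $p_\lambda - p_{\lambda + 1} = p_\lambda t/(\Lambda - \lambda) \geq p_\lambda \gamma$ and $\Rc = K g(t) p_\lambda \leq \bar{n} \gamma^{-\lambda} p_\lambda$. Together with \Cref{lem: Local Imbalance}, this gives~\eqref{eqn: MAN Optimality}.

\begin{remark}\label{rem: Acyclic}
    For $\lambda \geq 2$, no choice of acyclic set can prove \Cref{thm: Stability}. Given an acyclic list, order the caches by their first appearance in $\cU_{k_1}, \cU_{k_2}, \dots$, with the unused caches last. Then $\cU_{k_j} \prec \cT_j$ for all $j$, so the weight of the list is at most $R(\bm{c})$. Let $n(\cA)$ be the number of users with $\cU_k \subseteq \cA$. Under the MAN placement, summation by parts gives
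    \begin{equation}
        R(\bm{c}) \leq \Rc + \max_{\cA \subseteq [\Lambda]} \left| n(\cA) - \bar{n} \tbinom{|\cA|}{\lambda} \right|.
    \end{equation}
    Now fix $\lambda$ and $t$, and place one user on each $\lambda$-set independently with probability $1/2$. By Hoeffding's inequality and a union bound over $\cA$, the maximum is $O(\Lambda^{(\lambda + 1)/2})$ with high probability, whereas $\Rc = \Theta(\Lambda^\lambda)$. Thus every acyclic bound is at most $(1 + o(1))\Rc$, although $\delta \to 1/2$.
\end{remark}

\subsection{Main Proof}\label{sec: Main Proof}

The proof of~\eqref{eqn: MAN Optimality} gained by choosing the most populated $\lambda$-set inside a single $(\lambda + 1)$-set. We will now make this choice simultaneously inside \emph{all} $(\lambda + 1)$-subsets of a random set of order $1/\gamma$ caches. These choices need not be consistent with any ordering, so the resulting pairs need not be acyclic. We will show that, nevertheless, they require almost linearly independent transmissions.

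\subsubsection{Constructing the Decoding Spaces}

Fix a linear delivery with load $R$. Let $\cX$ be the span of the transmitted symbols, viewed as linear forms in the file symbols. All dimensions below are divided by $B$, so $\dim \cX \leq R$.

Let $w$ be a symbol of $W_{d_k, \cT}$, where $\cT \cap \cU_k = \emptyset$. Since user $k$ decodes, $w$ vanishes whenever the broadcast and the symbols cached in $\cU_k$ all vanish. Hence $w$ is a linear combination of these. As in the rank formulation of index coding~\cite{BBJK}, we can thus fix a form $\xi_w \in \cX$ such that
\begin{equation}\label{eqn: Decoding Form}
    \xi_w = w + \eta_w,
\end{equation}
where $\eta_w$ involves only subfiles $W_{i, \cT'}$ with $\cT' \cap \cU_k \neq \emptyset$. Let $\cG(k, \cT)$ be the span of the forms $\xi_w$ over the symbols $w$ of $W_{d_k, \cT}$.

For $\cA \subseteq [\Lambda]$, let $\cY(\cA)$ be the sum of the spaces $\cG(k, \cT)$ with $\cU_k \subseteq \cA$, $\cT \cap \cU_k = \emptyset$ and $\cT \cap \cA \neq \emptyset$.

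\begin{lemma}\label{lem: Replacement}
    If $\cA$ is a uniformly random $s$-set, then
    \begin{equation}
        R \geq \RLB + \E[\dim \cY(\cA)] - \gamma \bar{n} \binom{s}{\lambda + 1}.
    \end{equation}
\end{lemma}

\begin{proof}
    Fix an ordering $\bm{c}$ and let $\cA$ consist of its first $s$ caches. Let $\cJ$ be the set of pairs $(k, \cT)$ with $\cU_k \prec \cT$ and $\cT \cap \cA = \emptyset$.

    By~\eqref{eqn: Decoding Form}, the forms in $\cY(\cA)$ involve only subfiles whose index set meets $\cA$. They therefore involve no symbol of $\cJ$.

    Next, let $w \neq w'$ be symbols of the pairs $(k, \cT), (k', \cT') \in \cJ$. If $\xi_w$ involves $w'$, then $\cT'$ meets $\cU_k$. Since $\cU_{k'} \prec \cT'$, the last cache of $\cU_k$ then comes strictly after the last cache of $\cU_{k'}$. Thus the coefficients of the symbols of $\cJ$ in the forms $\xi_w$ of $\cJ$ make up a triangular matrix with unit diagonal. These forms are therefore independent modulo $\cY(\cA)$, and
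    \begin{equation}
        R \geq \dim \cY(\cA) + \sum_{(k, \cT) \in \cJ} x_{\cT}.
    \end{equation}

    A pair counted in $R(\bm{c})$ but absent from $\cJ$ has a cache $c \in \cT \cap \cA$ with $\cU_k \prec \{c\}$. By~\eqref{eqn: Constraints}, the total weight of these pairs is at most $\gamma$ times the number of $(k, c)$ with $c \in \cA$ and $\cU_k \prec \{c\}$. For a uniformly random ordering, this number has mean $\bar{n}\binom{s}{\lambda + 1}$. Averaging proves the lemma.
\end{proof}

\subsubsection{Sampling the Decoding Spaces}

The next lemma is the central step.

\begin{lemma}\label{lem: Sampling}
    Let $s_0 \geq 0$ and $r$ be integers such that $s \coloneqq s_0 + \lambda + 1 \leq r \leq \Lambda$ and $\beta \coloneqq (\lambda + 1)s_0/r < 1$. If $\cA$ is a uniformly random $s$-set, then
    \begin{multline}
        \frac{\E[\dim \cY(\cA)]}{\gamma \binom{s}{\lambda + 1}} \geq \left(1 - \frac{\lambda\beta}{1 - \beta}\right) \bar{m} \\
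        - (\lambda + 1)(2r\gamma + \lambda\gamma + \zeta)\bar{n}.
    \end{multline}
\end{lemma}

\begin{proof}
    We draw a uniform $r$-set $\cS$, and then draw $\cA$ uniformly inside $\cS$. Keep $\cS$ fixed for now. For $c \in \cS$, let
    \begin{equation}
        q_c \coloneqq \sum_{\cT : \cT \cap \cS = \{c\}} x_{\cT} \leq \gamma.
    \end{equation}
    Let $\pi_c$ be the projection that keeps, in a linear form, only the terms from subfiles with $\cT \cap \cS = \{c\}$.

    For each $(\lambda + 1)$-set $\cP \subseteq \cS$, let $\cG_{\cP}$ be the sum of the spaces $\cG(k, \cT)$ with $\cU_k = \cU(\cP)$ and $\cT \cap \cS = \{c(\cP)\}$.\footnote{If there is no such pair, then $\cG_{\cP} = \{0\}$.} Let $\cZ_{\cP}$ be the span of the symbols of these same subfiles. For each such symbol $w$, every subfile in $\eta_w$ is stored by some cache of $\cU(\cP) \subseteq \cS$. Hence $\pi_c(\eta_w) = 0$ unless $c \in \cU(\cP)$. This gives the first two of the following facts.
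    \begin{enumerate}
        \item[(i)] If $c \notin \cP$, then $\pi_c(\cG_{\cP}) = \{0\}$.
        \item[(ii)] The projection $\pi_{c(\cP)}$ maps $\cG_{\cP}$ bijectively onto $\cZ_{\cP}$. In particular, $\dim \cG_{\cP} = m_{\cP}\, q_{c(\cP)}$.
        \item[(iii)] For fixed $c$, the spaces $\cZ_{\cP}$ with $c(\cP) = c$ are independent, because they concern different users.
    \end{enumerate}

    For an $s_0$-set $\cA_0 \subseteq \cS$, let $\cG(\cA_0)$ be the sum of all $\cG_{\cP'}$ with $\cP' \subseteq \cS$ and $\cP' \cap \cA_0 \neq \emptyset$. We claim that
    \begin{multline}\label{eqn: Overlap}
        \sum_{\cP \subseteq \cS \setminus \cA_0} \dim\left(\cG_{\cP} \cap \cG(\cA_0)\right) \\
        \leq \sum_{c \in \cS \setminus \cA_0} \dim \pi_c(\cG(\cA_0)) \leq \lambda\gamma \sum_{\substack{\cP' \subseteq \cS : \\ \cP' \cap \cA_0 \neq \emptyset}} m_{\cP'}.
    \end{multline}
    For the first inequality, group the sets $\cP$ according to $c(\cP)$. By (ii) and (iii), $\pi_c$ embeds the intersections of group $c$ as independent subspaces of $\pi_c(\cG(\cA_0))$. For the second, note that each $\cG_{\cP'}$ has dimension at most $\gamma m_{\cP'}$. By (i), it has a nonzero projection for at most $\lambda$ caches outside $\cA_0$.

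    Let $\beta' \leq \beta$ be the fraction of the $(\lambda + 1)$-subsets of $\cS$ that meet a given $s_0$-subset. This is also the probability that a uniform $\cA_0$ meets a given $\cP'$. Let $\bar{m}_{\cS}$ be the mean of $m_{\cP'}$ over $\cP' \subseteq \cS$. We average~\eqref{eqn: Overlap} over $\cA_0$ and divide by the number $(1 - \beta')\binom{r}{\lambda + 1}$ of terms on its left-hand side. For a uniformly random disjoint pair $(\cP, \cA_0)$ in $\cS$, we obtain
    \begin{equation}\label{eqn: Mean Overlap}
        \E\left[\dim\left(\cG_{\cP} \cap \cG(\cA_0)\right)\right] \leq \frac{\lambda\beta}{1 - \beta}\, \gamma \bar{m}_{\cS}.
    \end{equation}

    Now consider $\cA$. The space $\cY(\cA)$ contains $\cG_{\cP}$ for every $\cP \subseteq \cA$. Given such a $\cP$, every other $\cP' \subseteq \cA$ meets $\cA \setminus \cP$, and so $\cG_{\cP'} \subseteq \cG(\cA \setminus \cP)$. Adding the spaces one at a time gives
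    \begin{equation}
        \dim \cY(\cA) \geq \sum_{\cP \subseteq \cA} \dim \frac{\cG_{\cP}}{\cG_{\cP} \cap \cG(\cA \setminus \cP)}.
    \end{equation}
    If $\cP$ is uniform in $\cA$, then $(\cP, \cA \setminus \cP)$ is a uniform disjoint pair in $\cS$. Using~\eqref{eqn: Mean Overlap} and then averaging over $\cS$, we find
    \begin{equation}\label{eqn: Almost Done}
        \frac{\E[\dim \cY(\cA)]}{\binom{s}{\lambda + 1}} \geq \E\left[m_{\cP}\, q_{c(\cP)}\right] - \frac{\lambda\beta}{1 - \beta}\, \gamma \bar{m}.
    \end{equation}

    It remains to bound the first term. Since $q_c \leq \gamma$,
    \begin{equation}\label{eqn: Deficit}
        m_{\cP}\left(\gamma - q_{c(\cP)}\right) \leq \sum_{c \in \cP} n_{\cP \setminus \{c\}} (\gamma - q_c).
    \end{equation}
    The right-hand side has mean $(\lambda + 1)\E[n_{\cU}(\gamma - q_c)]$. Here $\cU$ is a uniform $\lambda$-set, $c$ is uniform outside $\cU$, and $\cS$ is a uniform $r$-set containing both.

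    Fix $\cU$ and a set $\cT$ disjoint from it, and put $u \coloneqq |\cT|/t$. The cache $c$ lies in $\cT$ with probability at least $|\cT|/\Lambda = \gamma u$. Given $c$, each other element of $\cT$ lies in $\cS$ with probability at most $r/\Lambda$. Hence
    \begin{align}
        \Pr(\cT \cap \cS = \{c\}) & \geq \gamma u (1 - u r\gamma)^{+} \\
        & \geq \gamma \left(1 - 2r\gamma - \min\{1, |u - 1|\}\right),
    \end{align}
    as one checks separately for $u \leq 1$, $1 \leq u \leq 2$ and $u \geq 2$. The last expression never exceeds $\gamma$, and the sets $\cT$ that meet $\cU$ have weight at most $\lambda\gamma$. Summing with weights $x_{\cT}$ therefore gives
    \begin{equation}
        \E[\gamma - q_c \mid \cU] \leq \gamma(2r\gamma + \lambda\gamma + \zeta).
    \end{equation}
    With~\eqref{eqn: Almost Done} and~\eqref{eqn: Deficit}, this proves the lemma.
\end{proof}

\subsubsection{Choosing the Sample Sizes}

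By \Cref{thm: Optimality}, we may assume that $\delta > 0$. Define
\begin{equation}
    \epsilon \coloneqq \frac{\delta}{\lambda}, \qquad \theta \coloneqq \frac{\epsilon}{32(\lambda + 1)} \leq \frac{1}{64}
\end{equation}
and
\begin{equation}
    \Delta \coloneqq c_\lambda \delta^{2\lambda + 3} = \frac{\epsilon}{2(\lambda + 1)!} \left(\frac{\theta^2}{2\lambda}\right)^{\lambda + 1}.
\end{equation}
Let $\gamma_0 \coloneqq \theta/(2(\lambda + 1))$, and note that $\theta^2/(2\lambda) \leq \gamma_0$. There are three cases.

\emph{Case 1: $\gamma \leq \gamma_0$ and $\zeta \leq \theta$.} Take $r \coloneqq \lfloor \theta/\gamma \rfloor$ and $s_0 \coloneqq \lfloor \theta r/\lambda \rfloor$. Then $2(\lambda + 1) \leq r \leq 1/\gamma \leq \Lambda$ and $s_0 \leq r/2$, so $s \leq r$. Furthermore, $\beta \leq \epsilon/(32\lambda)$, and
\begin{equation}
    \frac{\lambda\beta}{1 - \beta} \leq \frac{\epsilon}{16}, \qquad (\lambda + 1)(2r\gamma + \lambda\gamma + \zeta) \leq \frac{\epsilon}{8}.
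\end{equation}
Since $(1 - \epsilon/16)(1 + \epsilon) - 1 - \epsilon/8 \geq \epsilon/2$, \Cref{lem: Local Imbalance,lem: Replacement,lem: Sampling} give
\begin{equation}
    R \geq \RLB + \frac{\epsilon}{2}\, \gamma \bar{n} \binom{s}{\lambda + 1}.
\end{equation}
From $r \geq \theta/(2\gamma)$ we get $s_0 + 1 \geq \theta^2/(2\lambda\gamma)$. Also, $\binom{s}{\lambda + 1} \geq (s_0 + 1)^{\lambda + 1}/(\lambda + 1)!$. Using~\eqref{eqn: Benchmark Bounds}, we conclude that
\begin{equation}
    R \geq \RLB + \Delta \bar{n} \gamma^{-\lambda} \geq \RLB + \Delta K g(t).
\end{equation}
By \Cref{lem: Baseline}, this yields $R \geq (1 + \Delta)\Rc$ for the MAN placement. For every uncoded placement, it yields
\begin{equation}\label{eqn: Target}
    R \geq \left(1 + \Delta - (\lambda + 1)^2\gamma\right) K g(t).
\end{equation}

\emph{Case 2: $\gamma > \gamma_0$.} Here $\epsilon\gamma^{\lambda + 1} \geq \Delta$, so~\eqref{eqn: MAN Stability} follows from~\eqref{eqn: MAN Optimality}. Also $\gamma \geq \Delta$, so~\eqref{eqn: Target} follows from \Cref{lem: Baseline}.

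\emph{Case 3: $\zeta > \theta$.} This case does not arise for the MAN placement. Since $\Delta \leq \theta^4/2^{\lambda + 3} \leq \theta^2/(9 \cdot 2^\lambda)$, \Cref{lem: Baseline} again gives~\eqref{eqn: Target}.

Thus~\eqref{eqn: MAN Stability} and~\eqref{eqn: Target} always hold. By~\eqref{eqn: Benchmark Bounds} and $R \geq 0$, the latter implies~\eqref{eqn: Uncoded Stability}, and \Cref{thm: Stability} is proved.\qed

\section{Proof of the Achievable Bounds}\label{sec: Achievability}

Throughout this section we use the MAN placement over a field of characteristic $2$. We write
\begin{equation}
    C \coloneqq \binom{\Lambda}{\lambda}, \quad G \coloneqq \binom{t + \lambda}{\lambda}, \quad f \coloneqq \frac{\binom{\Lambda}{t + \lambda}}{\binom{\Lambda}{t}},
\end{equation}
so that $\Rc = \bar{n} f$. Sending one user all its missing subfiles costs $\binom{\Lambda - \lambda}{t}/\binom{\Lambda}{t} = fG/C$.

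\subsection{Delivery by Layers}\label{sec: Layers}

We serve the users in layers, as in~\cite{PUE}. Layer $j$ contains one user from each set in $\cH_j \coloneqq \{\cU : n_{\cU} \geq j\}$. Within a layer, $d_{\cU}$ denotes the request of the user with access set $\cU$.

The scheme of~\cite{MKR} applies to a layer if we simply omit the absent users. For each $(t + \lambda)$-set $\cQ$ that contains a member of $\cH_j$, the server sends
\begin{equation}
    \sum_{\cU \in \cH_j : \cU \subseteq \cQ} W_{d_{\cU}, \cQ \setminus \cU}.
\end{equation}
User $\cU$ can cancel all other terms, because $\cQ \setminus \cU'$ meets $\cU$ whenever $\cU' \neq \cU$. Over all layers, the load is $f$ times the mean over $\cQ$ of
\begin{equation}
    \max_{\cU \subseteq \cQ} n_{\cU} \leq \bar{n} + \sum_{\cU \subseteq \cQ} (n_{\cU} - \bar{n})^{+}.
\end{equation}
The mean of $(n_{\cU} - \bar{n})^{+}$ is $\delta\bar{n}$, which proves~\eqref{eqn: Zero Padding}.

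\subsection{A Scheme for Random Topologies}\label{sec: Random Scheme}

We now fix $\lambda$ and $t$ and let $\Lambda \to \infty$. Instead of omitting the absent users, we assign them linear combinations of the requested files. These are chosen so that many multicast messages become redundant. The removal of redundant messages goes back to~\cite{YMA}, and generic linear forms in an exterior algebra were used by Kalai~\cite{Kalai} to define matroids like the one below.

\subsubsection{Constructing the Transmission}

Consider the polynomials in $z_1, \dots, z_\Lambda$ modulo $z_1^2, \dots, z_\Lambda^2$. In characteristic $2$ this is the exterior algebra, and it has the basis $z_{\cT} \coloneqq \prod_{c \in \cT} z_c$. For $0 \leq a \leq \Lambda$, let $\cI_j$ be the degree-$j$ part of the ideal generated by $a$ independent linear forms. The quotient by this ideal is an exterior algebra on $\Lambda - a$ generators, so
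\begin{equation}\label{eqn: Ideal Dimension}
    \dim \cI_j = \binom{\Lambda}{j} - \binom{\Lambda - a}{j}.
\end{equation}
Here and below, dimensions are not normalized.

We view $\cI_\lambda$ as a linear code of rate $\rho_a \coloneqq 1 - \binom{\Lambda - a}{\lambda}/C$, whose coordinates are the $\lambda$-sets. The \emph{rank} of a family $\cH$ of $\lambda$-sets is the dimension of the projection of this code onto the coordinates in $\cH$. Its \emph{nullity} is $|\cH|$ minus its rank.

If the coefficients of the $a$ forms are indeterminates over $\mathbb{F}_2$, then the rank is invariant under permutations of the caches. Only finitely many minors determine these ranks and the independence of the forms. We can therefore specialize the coefficients to a large finite extension of $\mathbb{F}_2$ while preserving both, and we work over that field.

\begin{lemma}\label{lem: Scheme}
    A layer $\cH$ of nullity $e$ can be served with load at most
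    \begin{equation}
        f \left(1 - \frac{\binom{\Lambda - a}{t + \lambda}}{\binom{\Lambda}{t + \lambda}} + \frac{Ge}{C}\right).
    \end{equation}
\end{lemma}

\begin{proof}
    Remove $e$ users so that the remaining family $\cH'$ has nullity zero, and serve the removed users individually. For each $\cU \in \cH'$ there is an $\omega_{\cU} \in \cI_\lambda$ whose coordinate is $1$ at $\cU$ and $0$ at the other members of $\cH'$. Symbol by symbol, the server forms
    \begin{equation}
        X \coloneqq \sum_{\cU' \in \cH'} \omega_{\cU'} \sum_{|\cT| = t} W_{d_{\cU'}, \cT}\, z_{\cT} \in \cI_{t + \lambda}
    \end{equation}
    and sends its coordinates in a basis of $\cI_{t + \lambda}$. By~\eqref{eqn: Ideal Dimension}, the total load is as claimed.

    Let $\cU \in \cH'$ and $\cT \cap \cU = \emptyset$, and put $\cQ \coloneqq \cU \cup \cT$. The coefficient of $z_{\cQ}$ in $X$ collects the products $z_{\cV} z_{\cQ \setminus \cV}$ over the $\lambda$-sets $\cV \subseteq \cQ$. The choice $\cV = \cU$ contributes exactly $W_{d_{\cU}, \cT}$. Any other choice contributes subfiles indexed by $\cQ \setminus \cV$. This set meets $\cU$, so user $\cU$ can cancel those subfiles and decode.
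\end{proof}

\subsubsection{Bounding the Nullity}

We next show that a random family of density at most $\rho_a$ has negligible nullity. The proof adapts the method by which Kudekar \emph{et al.}~\cite{KKMPSU} showed that Reed--Muller codes achieve capacity on erasure channels.

We need the following consequence of~\cite[Corollary 1.2]{Talagrand}. Let $h(p)$ be the probability of an increasing event when elements are included independently with probability $p \in (0, 1)$. Let $I_i(p)$ be the probability that element $i$ is pivotal. If the event is not constant, then for an absolute constant $b > 0$,
\begin{equation}\label{eqn: Talagrand}
    h' = \sum_i I_i \geq b\, h(1 - h) \ln \frac{1}{\max_i I_i},
\end{equation}
where the equality is the Margulis--Russo formula.

\begin{lemma}\label{lem: Nullity}
    A uniformly random family of $j \leq \rho_a C$ distinct $\lambda$-sets has expected nullity $o(C)$, uniformly in $a$ and $j$.
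\end{lemma}

\begin{proof}
    Write $\rho \coloneqq \rho_a$. Let $\cH^{(p)}$ contain each $\lambda$-set independently with probability $p$. Fix $\cU$, and let $h(p)$ be the probability that adding $\cU$ to $\cH^{(p)} \setminus \{\cU\}$ does not raise the rank. This event is increasing, and by symmetry $h$ does not depend on $\cU$.

    Sets $\cU' \neq \cU$ with the same value of $|\cU \cap \cU'|$ have the same pivotal probability. For $\Lambda > 2\lambda$, each such class has at least $\Lambda - \lambda$ members. Hence $\max_i I_i \leq h'/(\Lambda - \lambda)$. So either $h' \geq \sqrt{\Lambda - \lambda}$, or~\eqref{eqn: Talagrand} applies with $\max_i I_i \leq 1/\sqrt{\Lambda - \lambda}$. In both cases, and trivially for a constant event, we have $h' \geq L\, h(1 - h)$ with
    \begin{equation}
        L \coloneqq \min\left\{\sqrt{\Lambda - \lambda},\ \tfrac{b}{2} \ln(\Lambda - \lambda)\right\}.
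    \end{equation}
    It follows that $\int_0^1 h(1 - h) \leq 1/L$.

    The expected rank of $\cH^{(p)}$ has derivative $C(1 - h(p))$, and it equals $\rho C$ at $p = 1$. The expected nullity of $\cH^{(\rho)}$ is therefore
    \begin{equation}
        C \int_0^\rho h = C \int_\rho^1 (1 - h).
    \end{equation}
    If $h(\rho) \leq 1/2$, then $h \leq 2h(1 - h)$ on $[0, \rho]$. Otherwise, $1 - h \leq 2h(1 - h)$ on $[\rho, 1]$. Either way, this expected nullity is at most $2C/L$.

    Finally, realize $\cH^{(\rho)}$ and the family of size $j$ as initial segments of one random ordering of the $\lambda$-sets. The nullity of the second exceeds that of the first by at most $(j - |\cH^{(\rho)}|)^{+}$, whose mean is at most $\sqrt{C}$. Since $L \to \infty$, the lemma follows.
\end{proof}

\subsubsection{Summing Over the Layers}

Let $\psi(\kappa) \coloneqq 1 - (1 - \kappa)^{1 + t/\lambda}$. In an exchangeable topology, a layer conditioned on having $\kappa C$ members is uniformly distributed among the families of that size. Choose the least $a$ with $\rho_a \geq \kappa$. Then $(1 - a/\Lambda)^\lambda = 1 - \kappa + O(1/\Lambda)$, uniformly in $\kappa$. By \Cref{lem: Scheme,lem: Nullity}, the expected load of the layer is at most $f(\psi(\kappa) + \epsilon_\Lambda)$, where $\epsilon_\Lambda \to 0$ does not depend on $\kappa$. Serving its users individually costs $fG\kappa$ instead.

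The function $\psi_\Lambda(\kappa) \coloneqq \min\{\psi(\kappa) + \epsilon_\Lambda, G\kappa\}$ is concave, and layer $j$ has mean density $\Pr(n_{\cU} \geq j)$. Jensen's inequality gives
\begin{align}
    \frac{\E[\RMl]}{\Rc} & \leq \frac{1}{\bar{n}} \sum_{j \geq 1} \psi_\Lambda\left(\Pr(n_{\cU} \geq j)\right) \\
    & = \int_0^\infty \psi_\Lambda\left(\Pr(n_{\cU} > y\bar{n})\right) dy.
\end{align}
The integrand converges almost everywhere to $\psi(1 - F(y))$, since $\psi(\kappa) \leq G\kappa$. It is bounded by $G \Pr(n_{\cU} > y\bar{n})$. This bound has integral $G$, and so does its limit $G(1 - F(y))$, because $\E[Y] = 1$. The generalized dominated convergence theorem now gives~\eqref{eqn: Random Upper}.\qed

\section{Conclusions}\label{sec: Conclusions}

We compared all multi-access topologies with a common access degree. Under the MAN placement, the combinatorial topology is the unique best one. With linear delivery, any topology that comes close to its load must be close to it in total variation. The latter statement extends to all uncoded placements when the caches are small. For fixed $\lambda$ and $t$ and many caches, the random topologies of~\cite{BElong} with $\Omega(\Lambda^\lambda)$ users pay a constant factor under linear delivery, and this factor is at most $1 + t/\lambda$.

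Several questions remain. The proof of \Cref{thm: Stability} relies on the linear forms in~\eqref{eqn: Decoding Form}, and we do not know whether the theorem holds for nonlinear delivery. The constant $c_\lambda$ is very small, and the exponent $2\lambda + 3$ of $\delta$ is far from the exponent $1$ in~\eqref{eqn: Zero Padding}. Our bounds therefore establish that the penalty exists, but do not determine its size. Finally, we have not treated users with different access degrees, or coded placement.

\end{document}
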